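\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\mem}{\mathcal{S}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\suc}{\mathsf{succ}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\occ}{\mathsf{occ}}
\newcommand{\ext}{\mathsf{exit}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\seg}{\mathsf{seg}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\restated}[2]{\par\medskip\noindent\textbf{Theorem~\ref{#1}} (restated). \textit{#2}\par\medskip}

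\title{A Round--Memory Trade-off for String Matching with the `*' Wildcard\\ in the Massively Parallel Computation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of deciding whether a text of length $n$ contains a match of a pattern $P_1{*}P_2{*}\cdots{*}P_w$ of length $O(n)$, where each `*' stands for an arbitrary string. We work in the MPC model with $\mem=n^{1-x}$ words per machine, for any constant $0<x<1$. Hajiaghayi, Saleh, Seddighin and Sun solved two special cases in $O(\log n)$ rounds with near-linear total memory: patterns that fit in one machine, and patterns in which no subpattern $P_j$ is a prefix of another. We prove the following.
\begin{itemize}
\item \textbf{Constant rounds.} Both cases can be solved deterministically in $O(1)$ rounds with total memory $O(n\log^*n)$. The same bounds hold for every pattern with $O(\mem)$ subpatterns, however long they are.
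\item \textbf{Arbitrary patterns.} For every integer $R\ge1$, the problem can be solved deterministically in $O(R)$ rounds with total memory $O(n\log^*n+nw/(\mem R^2))$. This gives $O(n^{x/2})$ rounds with near-linear memory, and $O(1)$ rounds with memory $O(n^{1+x})$.
\item \textbf{A black-box lower bound.} Suppose that the relation between pattern symbols and text positions is arbitrary, and that a pair can be tested only on a machine holding both. Our trade-off still holds in this restricted model, whereas total memory $O(n^{1+x-\varepsilon})$ forces $2^{\Omega(\sqrt{\log n})}$ rounds for every constant $0<\varepsilon<x$, even with randomization.
\end{itemize}
\end{abstract}

\section{Introduction}

A pattern with `*' wildcards asks for several strings to appear in a text in a given order, with gaps of any length between them. Such patterns describe file names, database queries, malware signatures and motifs in biological sequences. Sequentially, the problem is solved in linear time by a greedy scan, which places each subpattern as far to the left as possible. The scan is hard to distribute, because the search for a subpattern begins where the previous one ended. On a PRAM, Bertossi and Logi~\cite{BL} obtain logarithmic time with $O(nm)$ work, where $n$ and $m$ are the lengths of the text and the pattern.

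Hajiaghayi, Saleh, Seddighin and Sun~\cite{HSSS} studied wildcard matching in the massively parallel computation (MPC) model. They gave constant-round algorithms for exact matching and for the wildcards `?' and `+'. For `*' they gave $O(\log n)$-round algorithms in two special cases~\cite[Theorems~6.1 and~6.2]{HSSS}, and they left open whether polylogarithmically many rounds suffice in general. Later work treated exact matching, suffix arrays and related problems~\cite{GHSS,GK}. Most recently, Charalampopoulos, Gorbachev, Kociumaka and Pissis~\cite{CGKP} obtained deterministic constant-round algorithms for suffix arrays and dictionary matching. These algorithms locate the subpatterns, but they do not chain the occurrences together. To our knowledge, the bounds of~\cite{HSSS} have remained the best stated for `*'.

\medskip
\noindent\textbf{The MPC model:}
Fix a constant $0<x<1$ and let $\mem=\lceil n^{1-x}\rceil$. An input of $O(n)$ words, each of $O(\log n)$ bits, is spread over machines with $O(\mem)$ words of memory each~\cite{KSV,GSZ}. In a round, every machine computes locally and then sends and receives $O(\mem)$ words. The \emph{total memory} is the sum of the memories of the machines. The setting of~\cite{HSSS} allows total memory $\tO(n)$. We measure rounds and memory, and we do not claim near-linear total running time. Hidden constants may depend on $x$.

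\subsection{Our Results and Techniques}

The \emph{subpatterns} of a pattern are its maximal nonempty substrings without `*'. We write $w$ for their number, counting repetitions. Our main result applies to every pattern.

\restated{thm:main}{For every integer $R\ge1$, string matching with `*' has a deterministic MPC algorithm with $O(R)$ rounds and total memory $O(n\log^*n+nw/(\mem R^2))$.}

With $R=1$, this gives constant rounds and near-linear memory whenever $w=\tO(\mem)$. The first theorem of~\cite{HSSS} on `*' takes $O(\log n)$ rounds and requires the whole pattern to have length $O(\mem)$.

The core of the proof is the case $w\le\mem$. We cut the text into about $n/\mem$ segments and compute how each segment transforms the state of the greedy scan. With arbitrary cuts there are too many states, since a long periodic subpattern can lie across a cut in many ways. We therefore cut only at points that are not the center of a short square. Few occurrences cross such a point. Some segments may now be too long for a machine, but the critical factorization theorem shows that each has a short period, so one machine can still simulate the scan on it. The resulting transformations preserve a linear order on the states, and this lets us compose them in $O(1)$ rounds.

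The composition step alone handles the second special case of~\cite{HSSS}. Let $\occ$ be the number of pairs $(j,y)$ such that the $j$-th subpattern occurs at position $y$.

\restated{thm:occ}{String matching with `*' has a deterministic MPC algorithm with $O(1)$ rounds and total memory $O(n\log^*n+\occ)$. If no subpattern is a prefix of another (in particular, no two are equal), the total memory is $O(n\log^*n)$.}

For arbitrary patterns, constant rounds cost us memory $O(n^{1+x})$. We show that this exponent is optimal for \emph{black-box} algorithms. These must work for an arbitrary relation between one-symbol subpatterns and text positions, and can test a pair only by bringing it to one machine. Section~\ref{sec:lower} gives the definition.

\restated{thm:lower}{Fix $0<\varepsilon<x$. A randomized black-box algorithm that uses total memory $O(n^{1+x-\varepsilon})$ and is correct with probability at least $2/3$ on every instance with $w\le n$ needs $2^{\Omega(\sqrt{\log n})}$ rounds.}

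Thus the question of~\cite{HSSS}, with near-linear memory, has a negative answer for black-box algorithms. For unrestricted algorithms on ordinary strings it remains open. Table~\ref{tab:results} summarizes the upper bounds.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
Patterns & Total memory & Rounds in~\cite{HSSS} & Rounds here & Theorem\\ \hline
$m=O(\mem)$ & $\tO(n)$ & $O(\log n)$ & $O(1)$ & \ref{thm:main}\\
prefix-free subpatterns & $\tO(n)$ & $O(\log n)$ & $O(1)$ & \ref{thm:occ}\\
$w=\tO(\mem)$ & $\tO(n)$ & -- & $O(1)$ & \ref{thm:main}\\
all & $\tO(n)$ & -- & $O(1+\sqrt{w/\mem})$ & \ref{thm:main}\\
all & $O(n^{1+x})$ & -- & $O(1)$ & \ref{thm:main}\\ \hline
\end{tabular}
\caption{Upper bounds for the `*' wildcard.}
\label{tab:results}
\end{table}

Several ingredients come from earlier work. We use the suffix array algorithm of~\cite{CGKP} as a subroutine, and it is the only source of the factor $\log^*n$. Composing the effects of pieces of the text, and linking each occurrence to the next, are ideas of~\cite{HSSS}. Our composition routine adapts the method of Holm and T\v{e}tek~\cite{HT} and Chang and Zheng~\cite{CZ} for embedded planar graphs: separate a coarse graph on one machine, then recurse on the pieces and on their boundary. Theorem~\ref{thm:occ} is a short combination of these ideas. The bound $n^{1+x}$ also agrees with the memory that~\cite{CZ} uses for approximate edit distance. Our main contributions are the dependence on $w$ in place of $m$, the resulting trade-off, and the lower bound. Crochemore and Perrin~\cite{CP} used critical factorizations for string matching, applying them to the pattern. Treating periodic parts of a text separately is familiar from synchronizing sets~\cite{KK}.

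\section{Preliminaries}

Symbols are integers that fit in a word, and $T[l,r]$ is the substring of $T$ from position $l$ to position $r$. The pattern has length $m=O(n)$. Its subpatterns are $P_1,\dots,P_w$, with $w\ge1$ and $\ell_j=|P_j|$. An \emph{occurrence} is a pair $(j,y)$ with $T[y,y+\ell_j-1]=P_j$, and we say that it \emph{starts} at $y$. We assume throughout that $n$ is sufficiently large.

\begin{problem}\label{prob:star}
\emph{String matching with `*':} Decide whether there are occurrences $(1,y_1),\dots,(w,y_w)$ with $y_{j+1}\ge y_j+\ell_j$ for all $j<w$.
\end{problem}

Let $\nxt(j,y)$ be the occurrence $(j,y')$ with the smallest $y'\ge y$, if there is one. The \emph{successor} of an occurrence is $\suc(j,y)=\nxt(j+1,y+\ell_j)$. The \emph{trajectory} of an occurrence $u$ is the sequence $u,\suc(u),\suc(\suc(u)),\dots$, and $\last(u)$ is its final element. For $1\le y\le|T|+1$, the \emph{outcome} of the greedy scan from $y$ is
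\[
\out(y)=\begin{cases}(h,z+\ell_h)&\text{if }\last(\nxt(1,y))=(h,z),\\ (0,y)&\text{if $\nxt(1,y)$ is undefined.}\end{cases}
\]
It records the number of subpatterns placed and the first unused position.

\begin{observation}\label{obs:mono}
Let $(j,y)$ and $(j,y')$ be occurrences with $y\le y'$. If the trajectory of $(j,y')$ contains $(h,z')$, then that of $(j,y)$ contains some $(h,z)$ with $z\le z'$. Also, Problem~\ref{prob:star} has answer Yes if and only if the first coordinate of $\out(1)$ is $w$.
\end{observation}

\begin{proof}
Moving an occurrence of $P_h$ to the left keeps every choice for $P_{h+1}$ available, and $\suc$ takes the leftmost choice. Both claims follow by induction on $h$.
\end{proof}

Sorting and prefix sums on $Z\le n^{O(1)}$ records of $O(1)$ words take $O(1)$ deterministic rounds and total memory $O(Z+\mem)$~\cite{Goodrich,GSZ}. They give batched lookups and predecessor searches, and let us make a prescribed number of copies of each record, with memory linear in the input and output. They also give \emph{table queries}. Here there are $t$ tables of $O(\mem)$ words each and $Z$ queries, each of which has an $O(1)$-word answer determined by one specified table. We sort the queries by table, form batches of at most $\mem$ queries, and give each batch a copy of its table. This takes $O(1)$ rounds and memory $O(t\mem+Z)$.

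\begin{fact}[{\cite[Theorem~1.1]{CGKP}}]\label{fact:sa}
For every constant $0<x<1$, the suffix array of a string of length $O(n)$ can be computed deterministically in $O(1)$ rounds with total memory $O(n\log^*n)$.
\end{fact}

We use this fact through a form of dictionary matching (compare~\cite[Theorem~1.8]{CGKP}).

\begin{corollary}\label{cor:labels}
Within the same bounds, we can compute a permutation $\rho$ of $[1,n]$ and intervals $J_1,\dots,J_w\subseteq[1,n]$ such that $(j,y)$ is an occurrence if and only if $\rho(y)\in J_j$.
\end{corollary}

\begin{proof}
Take new symbols $\bot<\#$ below the alphabet and $\top$ above it. Sort the suffixes of $T\,\#\,P_1\bot P_1\top\cdots P_w\bot P_w\top$. A suffix starting in $T$ begins with $P_j$ exactly when it lies between the suffixes starting at $P_j\bot$ and at $P_j\top$. Let $\rho(y)$ be the rank of the suffix at $y$ among those starting in $T$.
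\end{proof}

A \emph{labeled instance} is a text $T$ with labels $\rho(y)$, together with records $(J_j,\ell_j)$, such that $(j,y)$ is an occurrence exactly when $\rho(y)\in J_j$ and $y+\ell_j-1\le|T|$. A labeled instance remains one when we pass to a substring of the text and a sublist of the subpatterns. So the labels are computed only once.

Our last tool composes order-preserving maps. It lets an element stay fixed for many steps while being stored once.

\begin{definition}\label{def:tracks}
A \emph{track system} is a set $V$ of tracks, linearly ordered by $O(1)$-word keys. Each track $v$ is \emph{alive} during a nonempty integer interval of times $[a(v),b(v)]\subseteq[0,n^{O(1)}]$. It may have a \emph{link} $f(v)\in V$, which must be alive at time $b(v)+1$.

The \emph{nodes} are the pairs $(v,i)$ with $v$ alive at time $i$. There is an \emph{arc} from $(v,i)$ to $(v,i+1)$ if $i<b(v)$, and from $(v,b(v))$ to $(f(v),b(v)+1)$ if the link exists. The system is \emph{monotone} if, for any arcs $(u,i)\to(u',i+1)$ and $(v,i)\to(v',i+1)$, the relation $u<v$ implies $u'\le v'$. We write $\fin(v)$ for the final track of $v,f(v),f(f(v)),\dots$.
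\end{definition}

\begin{theorem}\label{thm:tracks}
In a monotone track system with $Z\le n^{O(1)}$ tracks, all values $\fin(v)$ can be computed deterministically in $O(1)$ rounds with total memory $O(Z+\mem)$.
\end{theorem}

The proof is in Appendix~\ref{app:tracks}.

\section{Subpatterns with Few Occurrences}

We start with the case in which we can afford to list every occurrence.

\begin{theorem}\label{thm:occ}
String matching with `*' has a deterministic MPC algorithm with $O(1)$ rounds and total memory $O(n\log^*n+\occ)$. If no subpattern is a prefix of another (in particular, no two are equal), the total memory is $O(n\log^*n)$.
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:labels} and list the occurrences $(j,\rho^{-1}(r))$ for $r\in J_j$. Find all successors by one batch of searches in the sorted list. Make $(j,y)$ a track that is alive only at time $j$ and has link $\suc(j,y)$. Under the lexicographic order, this system is monotone by Observation~\ref{obs:mono}. Theorem~\ref{thm:tracks} gives $\last(u)$ for every $u$, and hence $\out(1)$.

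If two subpatterns occur at the same position, then one is a prefix of the other. So $\occ\le n$ in the prefix-free case.
\end{proof}

\section{Patterns with Few Subpatterns}\label{sec:few}

In this section, $T$ is the text of a labeled instance, $|T|=\nu\le n$, and $w\le\mem$. The number of occurrences may be as large as $\nu w$.

\begin{theorem}\label{thm:few}
For a labeled instance with text length $\nu\le n$ and at most $\mem$ subpatterns, all of $\out(1),\dots,\out(\nu+1)$ can be computed deterministically in $O(1)$ rounds with total memory $O(\nu+\mem)$.
\end{theorem}

We call a computation \emph{cheap} if it obeys these bounds. Divide the positions into $\mu=\lceil\nu/\mem\rceil$ \emph{blocks} of at most $\mem$ consecutive positions. Note that $w\mu\le\mem\mu=O(\nu+\mem)$.

\subsection{Cutting the text}

For $0\le c\le\nu$, the \emph{gap} $c$ lies between positions $c$ and $c+1$. It is \emph{free} if there is no $r$ with $1\le r\le\min\{\mem,c,\nu-c\}$ and $T[c-r+1,c]=T[c+1,c+r]$. In particular, the gaps $0$ and $\nu$ are free. An occurrence \emph{crosses} $c$ if it covers both positions $c$ and $c+1$.

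\begin{lemma}\label{lem:apart}
If occurrences $(j,y)$ and $(j,y')$ with $y<y'$ cross the same free gap, then $y'-y>\mem$.
\end{lemma}

\begin{proof}
Let $c$ be the gap and let $r=y'-y$. Since $y'\le c$, every $i\in[c-r+1,c]$ is covered by the first occurrence. Position $i+r$ is the corresponding position of the second, so $T[i]=T[i+r]$. Hence $T[c-r+1,c]=T[c+1,c+r]$, which forces $r>\mem$.
\end{proof}

A string $W$ has \emph{period} $r\ge1$ if $W[i]=W[i+r]$ whenever both sides are defined. It has \emph{local period} $r$ at $c$ if this holds for those $i\in[c-r+1,c]$ for which both sides are defined.

\begin{fact}[Critical factorization theorem~\cite{CV}; see {\cite[Chapter~8]{Lothaire}}]\label{fact:cft}
If $|W|\ge2$, there is a $c$ with $1\le c<|W|$ at which the smallest local period equals the smallest period of $W$.
\end{fact}

\begin{lemma}\label{lem:cuts}
We can cheaply find free gaps $0=c_0<c_1<\dots<c_t=\nu$ with $t=O(\mu)$ such that each \emph{segment} $T[c_{i-1}+1,c_i]$ has smallest period $\pi_i\le\mem$. We can also cheaply find the numbers $\pi_i$.
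\end{lemma}

\begin{proof}
Divide the gaps into $O(\mu)$ intervals of at most $\mem$ consecutive gaps, all but the last of size $\mem$. One machine finds the free gaps of an interval from $O(\mem)$ surrounding symbols. It selects the first and the last of them, if there are any.

Let $W$ be the segment between two consecutive selected gaps. If $|W|\le\mem$, its smallest period is at most $\mem$. Otherwise the two gaps come from different intervals, so no gap strictly between them is free. Then $W$ has a local period at most $\mem$ at every internal gap. By Fact~\ref{fact:cft}, its smallest period $\pi$ is at most $\mem$.

To find $\pi$, compute the smallest period $\pi'$ of the first $\min\{|W|,2\mem\}$ symbols. Suppose $|W|>2\mem$. This prefix has periods $\pi'\le\pi$ and length at least $\pi+\pi'$, so it has period $\gcd(\pi,\pi')$ by the theorem of Fine and Wilf~\cite{FW}. That number divides $\pi$ and is therefore a period of $W$. Hence $\pi'=\pi$.
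\end{proof}

\subsection{Passing through one segment}

Let $\seg(u)$ be the index of the segment in which the occurrence $u$ starts. Call $u$ \emph{inner} if it is contained in that segment. Otherwise it crosses $c_{\seg(u)}$, and we call it \emph{crossing}. Let $\ext(u)$ be the first occurrence on the trajectory of $u$ that starts after position $c_{\seg(u)}$, if there is one.

\begin{lemma}\label{lem:exit}
The following tasks are cheap.
\begin{enumerate}
\item Evaluating $\nxt$ on $O(\nu+\mem)$ arguments.
\item Listing all crossing occurrences. There are $O(w\mu)$ of them.
\item For $O(\nu+\mem)$ given occurrences $u$, computing $\ext(u)$, or $\last(u)$ if $\ext(u)$ is undefined.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Give each block a machine that holds its labels and all $w$ records $(J_j,\ell_j)$. The machine finds the first occurrence of each subpattern that starts in the block. Suffix minima over these $w\mu$ values give the first occurrence of each subpattern after each block. Now $\nxt(j,y)$ is a table query to the block of $y$.

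(2) A block meets $O(1)$ segments. By Lemma~\ref{lem:apart}, each subpattern has at most one crossing occurrence that starts in a given block and a given segment. So the machine of a block, once it knows the ends of these segments, can list its $O(w)$ crossing occurrences.

(3) The table of segment $i$ holds $c_{i-1}$, $c_i$, $\pi_i$, the labels of the first $\pi_i$ positions of the segment, and the $w$ records. It has $O(\mem)$ words, and it determines all inner occurrences of the segment. Indeed, let $y>c_{i-1}$ and $y+\ell_j-1\le c_i$, and let $y_0\in[c_{i-1}+1,c_{i-1}+\pi_i]$ be congruent to $y$ modulo $\pi_i$. The substrings of length $\ell_j$ at $y$ and $y_0$ are equal. So $(j,y)$ is an occurrence exactly when $\rho(y_0)\in J_j$.

Let $(j,y)$ start in segment $i$. If $P_{j+1}$ has an inner occurrence in this segment starting at or after $y+\ell_j$, then the leftmost one is $\suc(j,y)$, because any earlier candidate would also be inner. Thus one table query follows the trajectory of $u$ for as long as the successor is an inner occurrence of segment $i=\seg(u)$. Let $u'$ be the occurrence at which it stops. Then $\suc(u')$ is undefined, starts after $c_i$, or crosses $c_i$. In the last case, $\suc(\suc(u'))$ is undefined or starts after $c_i$. Two applications of part~(1) finish the task.
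\end{proof}

\subsection{Composing the segments}

It remains to find a small set that contains all exits, and an order under which trajectories do not overtake one another.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $E$ consist of the occurrences of $P_1$, the successors of crossing occurrences, and the occurrences $\nxt(j,c_i+1)$ for $1\le j\le w$ and $0\le i<t$. Then $|E|=O(\nu+\mem)$. By Lemma~\ref{lem:exit}, we can cheaply list $E$ and apply part~(3) to all its elements.

Every exit belongs to $E$. To see this, let $v=(j,y)=\ext(u)$ and $i=\seg(u)$. The element $v^-$ before $v$ on the trajectory of $u$ starts in segment $i$. If $v^-$ is crossing, then $v\in E$ by definition. If $v^-$ is inner, the search for $v$ begins at or before $c_i+1\le y$, so $v=\nxt(j,c_i+1)$.

Let $V=\{\ext(u):u\in E\}\subseteq E$. We make $V$ a track system by setting
\[
a(v)=1+\min\{\seg(u):u\in E,\ \ext(u)=v\},\qquad b(v)=\seg(v),\qquad f(v)=\ext(v).
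\]
Since $v\in E$, the link $f(v)$ lies in $V$ and is alive at time $b(v)+1$, whenever it exists. Order the tracks by
\[
(j,y)\prec(j',y')\iff j<j',\ \text{ or }\ j=j'\text{ and }y>y'.
\]
A track $v$ that is alive at time $i$ has two properties.
\begin{enumerate}
\item[(a)] It starts after $c_{i-1}$, and it is the successor of an occurrence $v^-$ that starts at or before $c_{i-1}$. This follows from $a(v)\le i\le b(v)$.
\item[(b)] The arc from $(v,i)$, if present, leads to the first occurrence on the trajectory of $v$ that starts after $c_i$. This is $v$ itself when $i<b(v)$, and $\ext(v)$ when $i=b(v)$.
\end{enumerate}

We show that the system is monotone. Let $u=(j,y)\prec v=(j',y')$ be alive at time $i$, and let their arcs lead to $(h,z)$ and $(h',z')$ respectively. If $h<h'$, we are done. So assume $h\ge h'$. Then $j\le j'\le h'\le h$, and the trajectory of $u$ contains an occurrence $(j',y'')$. We claim that $y''\ge y'$. If $j=j'$, then $y''=y>y'$. If $j<j'$, the occurrence of $P_{j'-1}$ on the trajectory of $u$ starts at or after $y>c_{i-1}$. By~(a) it is to the right of $v^-$, and Observation~\ref{obs:mono} gives the claim.

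By Observation~\ref{obs:mono} again, the occurrence of $P_{h'}$ on the trajectory of $u$ starts at or after $z'>c_i$. Property~(b) now gives $h\le h'$. Hence $h=h'$ and $z\ge z'$, that is, $(h,z)\preceq(h',z')$.

Apply Theorem~\ref{thm:tracks} to $V$. Let $u$ be an occurrence of $P_1$. If $\ext(u)$ is undefined, we already know $\last(u)$. Otherwise $\last(u)=\last(v)$ for $v=\fin(\ext(u))$, and $\last(v)$ is known because $v\in E$ has no exit. One more batch of queries $\nxt(1,y)$ and lookups yields all outcomes.
\end{proof}

\section{Arbitrary Patterns}

\begin{theorem}\label{thm:main}
For every integer $R\ge1$, string matching with `*' has a deterministic MPC algorithm with $O(R)$ rounds and total memory $O(n\log^*n+nw/(\mem R^2))$.
\end{theorem}

Theorem~\ref{thm:few} gives the outcome from every starting position, so different groups of subpatterns can be processed independently. This settles the case $R=1$.

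\begin{lemma}\label{lem:groups}
For a labeled instance with text length $\nu\le n$ and $w'\le w$ subpatterns, $\out(1)$ can be computed deterministically in $O(1)$ rounds with total memory $O((\nu+\mem)\lceil w'/\mem\rceil)$.
\end{lemma}

\begin{proof}
Divide the subpatterns into $G=\lceil w'/\mem\rceil$ consecutive groups, all but the last of size $\mem$. Give each group $g$ a copy of the labeled text, and compute its outcomes $\out_g$ by Theorem~\ref{thm:few}. For $1\le y\le\nu+1$, create a track $(g,y)$ that is alive only at time $g$. Link it to $(g+1,z)$ if $g<G$ and $\out_g(y)=(\mem,z)$. Under the lexicographic order, this system is monotone by Observation~\ref{obs:mono}. Compute $(g,y)=\fin(1,1)$ by Theorem~\ref{thm:tracks}. If $\out_g(y)=(h,z)$, then $\out(1)=((g-1)\mem+h,z)$.
\end{proof}

For larger $R$, Algorithm~\ref{alg:main} looks ahead by only a $1/R$ fraction of the text and a $1/R$ fraction of the subpatterns.

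\begin{algorithm}[ht]
\KwData{a text $T$, subpatterns $P_1,\dots,P_w$, and an integer $R$.}
\KwResult{Yes or No.}
compute the labels of Corollary~\ref{cor:labels}\;
$\nu\gets\lceil n/R\rceil$, $w'\gets\lceil w/R\rceil$, $j\gets1$, $y\gets1$\;
\While{$y\le n$}{
apply Lemma~\ref{lem:groups} to $T[y,\min\{n,y+\nu-1\}]$ and $P_j,\dots,P_{\min\{w,j+w'-1\}}$, obtaining $(h,z)$\;
$j\gets j+h$, $y\gets y+z-1$\;
\lIf{$j>w$}{\Return Yes}
compute $(j,y')=\nxt(j,y)$ in the whole text, and \Return No if it is undefined\;
$y\gets y'+\ell_j$, $j\gets j+1$\;
\lIf{$j>w$}{\Return Yes}
}
\Return No\;
\caption{\textsf{WindowedStarMatching}}
\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $R\le\lceil\sqrt{w/\mem}\,\rceil$, since at this value the second term of the memory bound is already at most $n$. In particular, $\mem=O(n/R)$.

At the start of each iteration, $P_1,\dots,P_{j-1}$ have been placed as in the greedy scan of $T$, and $y$ is the first unused position. The call to Lemma~\ref{lem:groups} preserves this: if some available occurrence fits in the window, then so does the leftmost available occurrence in $T$. The evaluation of $\nxt$ is one further greedy step. So the answer is correct by Observation~\ref{obs:mono}.

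Consider an iteration that does not return. Either the call placed $w'$ subpatterns, or it stopped at a subpattern that did not fit in the window. In the second case the further step places this subpattern so that it ends beyond the window. Hence $j$ grows by at least $w'$, or $y$ grows by at least $\nu$. There are therefore at most $2R+1$ iterations.

The further step broadcasts $J_j$ and takes a minimum, which needs $O(1)$ rounds and memory $O(n)$. The call needs $O(1)$ rounds and memory
\[
O\Bigl(\frac nR\Bigl(\frac{w}{R\mem}+1\Bigr)\Bigr)=O\Bigl(n+\frac{nw}{\mem R^2}\Bigr),
\]
which is reused between iterations. The labels account for the term $n\log^*n$.
\end{proof}

\section{A Lower Bound for Black-Box Algorithms}\label{sec:lower}

In the \emph{black-box} version of Problem~\ref{prob:star}, every $\ell_j$ equals $1$, and the occurrences are the $1$-entries of an arbitrary Boolean matrix $A[j,y]$. One may think of $P_j$ as a character class with an opaque membership test. Each subpattern and each position is represented by an indivisible one-word record, which can be copied and sent. The only way to obtain information about $A$ is to read $A[j,y]$ on a machine that holds both records. All other computation and communication is as usual.

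Our trade-off holds in this model, with total memory $O(n+nw/(\mem R^2))$. Observation~\ref{obs:mono} is valid for any matrix. No occurrence is crossing, so in Section~\ref{sec:few} we may take the blocks as segments and put all position records of a segment in its table. The algorithm then uses the input only through the tests $\rho(y)\in J_j$, which become readings of $A[j,y]$.

\begin{theorem}\label{thm:lower}
Fix $0<\varepsilon<x$. A randomized black-box algorithm that uses total memory $O(n^{1+x-\varepsilon})$ and is correct with probability at least $2/3$ on every instance with $w\le n$ needs $2^{\Omega(\sqrt{\log n})}$ rounds.
\end{theorem}

We build instances whose answer depends on one hidden entry. That entry lies in one of many smaller instances, and the address of the right one is protected by another smaller instance. Recursive gadgets in grids appear in the quantum query bounds of Ambainis et al.~\cite{Ambainis}. Br\^anzei and Li~\cite{BrLi} prove round lower bounds for following monotone paths under a different kind of query. We use neither result.

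\subsection{The hard instances}

A \emph{board} of length $D$ has $D$ columns, each marked \emph{up} or \emph{down}. Its rows are indexed by the integers. Each cell holds a bit, and all bits outside rows $0,\dots,D-1$ are $0$. A token starts in row $0$ and visits the columns in order. On a bit $1$ it moves one row in the direction of the column, and on a bit $0$ it keeps its row. In the boards we construct, the token never goes below row $0$ and ends in row $0$ or $1$. Its final row is the \emph{value} of the board. Such a token reads only cells in rows $0,\dots,D-1$.

\begin{observation}\label{obs:board}
Fix the column directions of a board of length $D\le n$, with at least one up column. The board defines a black-box instance with $w\le n$ whose answer is Yes exactly when the token ends above row $0$. Each matrix entry depends on at most one fixed cell.
\end{observation}

\begin{proof}
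Let $d_y$ be the number of down columns before column $y$, and let $w=d_{D+1}+1$. For $y\le D$, let $\beta$ be the bit in column $y$ and row $j-1-d_y$. Set $A[j,y]=\beta$ for an up column and $A[j,y]=1-\beta$ for a down column. Set $A[j,y]=0$ for $y>D$. By induction, until the greedy scan finishes, the number of subpatterns placed before position $y$ is $d_y$ plus the row of the token before column $y$. This sum never decreases, and it reaches $w$ exactly when the final row is positive.
\end{proof}

Fix an integer $L\ge2$. We define boards $G_s(\omega,b)$ of \emph{level} $s$, where $\omega$ is a \emph{layout} and $b$ is a bit. The length $D_s$ and the column directions depend only on $s$ and $L$. At level $0$ there is one layout, and the board is a single up column with bit $b$ in row $0$.

Let $s\ge1$ and $D=D_{s-1}$. A \emph{stage} consists of $2D-1$ columns. The first $D$ have the directions of level $s-1$ and contain \emph{slots} $0,\dots,2L$. Slot $h$ occupies rows $hD,\dots,hD+D-1$, and holds either a board of level $s-1$ or only zeros. The other $D-1$ columns are up columns, with bit $1$ exactly in the rows of $[0,(2L+1)D]$ that are not divisible by $D$. A token that enters the stage in row $hD$ leaves in row $(h+1)D$ if slot $h$ holds a board of value $1$, and in row $hD$ otherwise.

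A layout $\omega$ of level $s$ consists of a pair $(a,i)\in[0,L-1]\times[1,L]$, a layout $\omega_0$ of level $s-1$, and layouts $\omega_{h,t}$ of level $s-1$ for all $(h,t)\in[0,L-1]\times[1,L]$. In a \emph{random} layout, all these components are uniform and independent. The board $G_s(\omega,b)$ has four consecutive parts.
\begin{enumerate}
\item There are $2L$ stages. In stage $t$, every slot holds $G_{s-1}(\omega_0,\mathbf 1[t\le2a])$.
\item There are $L$ stages. In stage $t$, slot $2h$ holds $G_{s-1}(\omega_{h,t},\,b\cdot\mathbf 1[(h,t)=(a,i)])$ for $0\le h<L$. The other slots hold zeros.
\item There are $2L$ stages. In stage $t$, every slot holds $G_{s-1}(\omega_0,\mathbf 1[t\le2L-2a])$.
\item There are $(2L+1)D-1$ down columns, with bit $1$ exactly in rows $1,\dots,(2L+1)D$.
\end{enumerate}
We call the boards in parts 1 and 3 \emph{address copies}, and those in part 2 \emph{children}. After the four parts, the token is in rows $2aD$, $(2a+b)D$, $(2L+b)D$ and $b$ respectively. So $G_s(\omega,b)$ has value $b$. Its length is $D_s=5L(2D-1)+(2L+1)D-1$, which is more than $(2L+1)D$ and at most $13LD$. Hence $D_s\le(13L)^s$.

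By induction, $G_s(\omega,0)$ and $G_s(\omega,1)$ differ in exactly one cell, which we call $\key(\omega)$. For $s\ge1$, it is the key of child $(a,i)$.

\subsection{Finding the key takes many rounds}

A \emph{query algorithm} reads cells in rounds, choosing the cells of each round from earlier answers. Fix $0<\gamma<1$ and $0<\varphi<1-\gamma$, and define $\alpha\in(0,1)$ by $\varphi^\alpha=1-\gamma$. If a run reads $q_1,q_2,\dots$ cells in its rounds, its \emph{weight} is $\sum_r q_r^\alpha$. Let $B_s=(1+\gamma)^s$. Among algorithms whose weight is always less than $B_s$, let $p_s$ be the largest probability of reading $\key(\omega)$ on the board $G_s(\omega,0)$, for a random layout $\omega$. By averaging, $p_s$ is the same for deterministic and randomized algorithms.

\begin{lemma}\label{lem:key}
We have $p_0=0$, and $p_s\le2p_{s-1}+1/(\varphi L^2)$ for $s\ge1$.
\end{lemma}

\begin{proof}
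A run of weight less than $1$ reads nothing, so $p_0=0$. Let $s\ge1$, and fix a deterministic algorithm whose weight is always less than $B_s$. Its \emph{real run} is the run on $G_s(\omega,0)$. Its \emph{null run} is the run on the board obtained from $G_s(\omega,0)$ by replacing every address copy with $G_{s-1}(\omega_0,0)$. The two boards differ only in keys of address copies. The null run does not depend on $(a,i)$.

Let $r^*$ be the first round after which the null run has weight at least $B_{s-1}$, or its last round if there is none. Let $X$ be the weight of its first $r^*$ rounds. Let $X_{h,t}$ be the weight of these rounds when only the cells of child $(h,t)$ are counted. Consider three events.
\begin{itemize}
\item[$E_1$:] The null run reads the key of an address copy in a round after which its weight is still less than $B_{s-1}$.
\item[$E_2$:] $X_{a,i}>(1-\gamma)X$.
\item[$E_3$:] The real run reads the key of child $(a,i)$, and its weight, counting only the cells of that child, is less than $B_{s-1}$.
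\end{itemize}

Given access to $G_{s-1}(\omega_0,0)$, we can simulate the null run. We sample the children ourselves and redirect every query to an address copy to the given board. This does not increase the weight. Stopping the simulation before its weight would reach $B_{s-1}$ shows that $\Pr[E_1]\le p_{s-1}$. Similarly, we can simulate the real run with a given board as child $(a,i)$, sampling $(a,i)$ and all other components ourselves. Hence $\Pr[E_3]\le p_{s-1}$.

The children are disjoint and $0<\alpha<1$, so the reverse Minkowski inequality gives
\[
\sum_{h,t}X_{h,t}^{1/\alpha}\le X^{1/\alpha}.
\]
Thus at most $1/\varphi$ children have $X_{h,t}>\varphi^\alpha X$. The pair $(a,i)$ is uniform among $L^2$ values and independent of the null run. So $\Pr[E_2]\le1/(\varphi L^2)$.

Suppose that the real run reads $\key(\omega)$ and that neither $E_1$ nor $E_2$ holds. We show that $E_3$ holds. If the null run never reaches weight $B_{s-1}$, the two runs are identical, and $E_3$ follows. Otherwise $X\ge B_{s-1}$. The two runs receive the same answers before round $r^*$, so they read the same cells up to and including that round. The later rounds of the real run have weight less than $B_s-X$. Its weight inside child $(a,i)$ is therefore less than
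\[
(1-\gamma)X+(B_s-X)=B_s-\gamma X\le B_s-\gamma B_{s-1}=B_{s-1}.
\]
So $E_3$ holds, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A machine can read $O(\mem^2)$ entries in a round, and the set of entries available to it is determined before the round begins. By Observation~\ref{obs:board}, an $R$-round algorithm as in the theorem gives a query algorithm that finds the value of a board with probability at least $2/3$. It uses $r\le R+1$ rounds of at most $q=O(\mem\cdot n^{1+x-\varepsilon})=O(n^{2-\varepsilon})$ queries each. Set
\[
k=\Bigl\lfloor\tfrac12\sqrt{\varepsilon\log_2n}\Bigr\rfloor,\qquad L=\Bigl\lfloor\frac{n^{1/k}}{13}\Bigr\rfloor,\qquad\varphi=\frac{2^{k+2}}{L^2},\qquad\gamma=\frac\varepsilon8.
\]
Then $D_k\le n$, and for large $n$,
\[
\varphi^{-k}\ge n^2\cdot26^{-2k}\cdot2^{-k^2-2k}\ge n^{2-\varepsilon/2}.
\]
In particular, $\varphi<1-\gamma$. Since $(2-\varepsilon/2)(1-2\gamma)>2-\varepsilon$, we also have $q\le\varphi^{-k(1-2\gamma)}$, and hence $q^\alpha\le(1-\gamma)^{-k(1-2\gamma)}$.

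Lemma~\ref{lem:key} gives $p_k\le(2^k-1)/(\varphi L^2)<1/4$. With the same random choices, the runs on $G_k(\omega,0)$ and $G_k(\omega,1)$ are identical unless the first one reads the key. A correct algorithm must therefore read it with probability at least $1/3$. So its weight cannot always be less than $B_k$, which means that $rq^\alpha\ge B_k$. Consequently
\[
r\ge\bigl((1+\gamma)(1-\gamma)^{1-2\gamma}\bigr)^k.
\]
The natural logarithm of the base is $\ln(1-\gamma^2)-2\gamma\ln(1-\gamma)\ge2\gamma^2-\gamma^2/(1-\gamma^2)>0$. Hence $R=2^{\Omega(k)}=2^{\Omega(\sqrt{\log n})}$.
\end{proof}

\appendix

\section{$O(1)$-round algorithm for monotone track systems}\label{app:tracks}

Let $k=\lfloor\mem^{1/6}\rfloor$. We first treat systems with at most $k$ times. The nested recursion follows the plan of~\cite{CZ}, with the order on the tracks taking the place of a drawing. To make the recursion work, we also compute reachable sets. Such a set contains a suffix of the nodes of each track, so one number per track describes it. Likewise, only the earliest starting node on each track matters.

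\begin{lemma}\label{lem:short}
Let $V$ be a monotone track system with $Z\le n^{O(1)}$ tracks whose times lie among $k$ consecutive integers. Let $A$ be a set of nodes, at most one per track. All values $\fin(v)$, and the set of nodes reachable from $A$, can be computed deterministically in $O(1)$ rounds with total memory $O(Z+\mem)$.
\end{lemma}

\begin{proof}
If $Z\le\mem$, one machine solves the problem. So let $Z>\mem\ge k^6$.

\emph{The cell graph.} Divide $V$, in order, into $k^5$ \emph{chunks} of at most $B=\lceil Z/k^5\rceil\le2Z/k^5$ tracks. A \emph{cell} is a pair of a chunk and a time, and it contains at most $B$ nodes. Two cells are adjacent if an arc joins them. By monotonicity, edges do not cross: if cells $C<D$ of time $i$ are adjacent to cells $C'$ and $D'$ of time $i+1$ respectively, then $C'\le D'$. So this graph has $k^6$ vertices and $O(k^6)$ edges.

Each link contributes one edge. The arcs within the tracks of a chunk contribute an edge from time $i$ to time $i+1$ exactly when $i$ lies in one of the intervals $[a(v),b(v)-1]$ of that chunk. Sorting and prefix sums determine all these edges with memory $O(Z)$. We remove duplicates and send the graph to one machine.

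\emph{Ordering the cells.} That machine deletes the cells one at a time. The \emph{front} consists of the first remaining cell of each time that still has one. A front cell \emph{points to} a neighboring time if it has a remaining neighbor at that time which is not in the front. The front cells of times $i$ and $i+1$ cannot each point to the other's time, since the two edges would cross. Hence some front cell points nowhere. Otherwise the earliest would point forward, then so would the next, and so on without end. We delete a front cell that points nowhere, and repeat. A cell stays in the front until it is deleted. So at every moment, all remaining neighbors of deleted cells are in the front.

\emph{Groups and portals.} Divide the deletion order into $k^2$ consecutive \emph{groups} of $k^4$ cells. Every arc between different groups has an endpoint in a cell that is in the front just after some group has been deleted. There are at most $k^3$ such cells. Call the head of an arc between different groups a \emph{portal}. Each node has at most one outgoing arc, so there are at most $2k^3B\le4Z/k^2$ portals.

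Split each track into \emph{pieces} wherever it changes group. Each additional piece begins at a portal, so there are at most $Z+4Z/k^2$ pieces. The assignment of cells to groups is a table of $O(\mem)$ words. Each track asks this table for its number of pieces and is copied that many times, and each copy then asks for its interval. Order the pieces by their tracks, breaking ties by time. With its internal arcs, each group is then a monotone track system with at most $k^4B\le2Z/k$ tracks.

\emph{Recursion.} We make three successive batches of recursive calls.
\begin{enumerate}
\item In each group, compute $\fin$ and the nodes reachable from $A$ within the group. Let $A'$ be the set of heads of the arcs that leave a group from these nodes.
\item In each group, compute the nodes reachable from its portals. The union $Y$ of these sets is closed under following arcs. A path has at most $k$ nodes, so $|Y|\le4Z/k$. Restricting the original tracks to $Y$ gives a monotone track system with at most $4Z/k$ tracks.
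\item In this system, compute $\fin$ and the nodes reachable from $A'$.
\end{enumerate}
The nodes reachable from $A$ are those found in steps 1 and 3. To obtain $\fin(v)$, follow the last piece of $v$ to its end within its group, using step 1. Either the path stops there, or it continues to a portal, whose end is known from step 3.

The size of an instance falls by a factor of at least $k/4=n^{\Omega(1)}$ in each call. So the recursion has constant depth and takes $O(1)$ rounds. The instances of one batch have total size at most $2Z$. All instances at one depth share the sorting and prefix sum operations, and those of size at most $\mem$ are packed together on machines. Only instances larger than $\mem$ need a cell graph. The total memory is therefore $O(Z+\mem)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tracks}]
Let $\kappa=k-1$. If all times are at most $\kappa$, apply Lemma~\ref{lem:short}. Otherwise, let \emph{slab} $q$ be the interval $[q\kappa,(q+1)\kappa]$, and assign each track $v$ to slab $q(v)=\lfloor b(v)/\kappa\rfloor$.

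For each slab, take the tracks assigned to it and the targets of their links. Restrict their lifetimes to the slab, and keep only the links of the assigned tracks. These systems are monotone, have at most $k$ times each, and have total size at most $2Z$. Apply Lemma~\ref{lem:short} to all of them in parallel, again packing small systems together. Let $g(v)$ be the end of $v$ in the system of slab $q(v)$. There are two cases. If $g(v)$ is assigned to slab $q(v)$, then it has no link, and $\fin(v)=g(v)$. Otherwise $g(v)$ is alive at time $(q(v)+1)\kappa$.

Form a new system $V'$ from the tracks that are alive at some multiple of $\kappa$. Give $v$ the lifetime $[\lceil a(v)/\kappa\rceil,q(v)]$, and give it the link $g(v)$ if it falls under the second case. The arcs of $V'$ correspond to the paths of $\kappa$ arcs in $V$ that start at multiples of $\kappa$. So $V'$ is monotone. Compute its ends $\fin'$ recursively. For a track $v$ in the second case, the track $\fin'(g(v))$ falls under the first case, and therefore $\fin(v)=g(\fin'(g(v)))$.

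Each level of this recursion divides the largest time by $\kappa=n^{\Omega(1)}$ and does not increase the number of tracks. There are $O(1)$ levels, which proves the theorem.
\end{proof}

\end{document}
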